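# A sharp sparsity threshold for breakdown in the randomized two-sided Gram–Schmidt process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized two-sided Gram–Schmidt process of Grigori, Piccinini and Simunec biorthogonalizes two $n\times m$ matrices using a sparse sign sketch with $s$ rows and $\zeta$ nonzeros per column. In experiments it avoids the near-breakdowns of the classical process. We determine when it does so for every input, assuming $s\gtrsim m\log s$ and $n\le s^{O(1)}$. If $k\zeta^2\ll s$, the $k$-th sketched Gram matrix can be singular with probability close to one. If $k\ge2$ and $k\zeta^2\ge s^{1+\varepsilon}$, its inverse is polynomially bounded with high probability, whatever the input. Thus $\zeta=s^{1/2}$ is the threshold for the whole process. Above it, the only obstruction is a first pair of vectors close to $(e_i+e_j,\,e_i-e_j)$, and all other inputs give polynomially conditioned bases. The result is applied to the randomized nonsymmetric Lanczos algorithm.

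## 1. Introduction

The two-sided Gram–Schmidt process turns two matrices $X,Y\in\mathbb R^{n\times m}$ into biorthogonal bases of their ranges, and it underlies the nonsymmetric Lanczos algorithm. Each step divides by an inner product that can be zero or tiny, even for perfectly conditioned $X$ and $Y$. Look-ahead strategies [4, 10] step over some of these breakdowns, but others are incurable.

Building on randomized Gram–Schmidt [1], Grigori, Piccinini and Simunec [5] replace $\langle x,y\rangle$ by $\langle\Omega x,\Omega y\rangle$, where $\Omega$ is a sparse sign matrix. They observe that this lowers the cost and also gives much better conditioned bases. To explain the effect, they prove that $\langle\Omega x,\Omega y\rangle$ is rarely small when $x,y$ are fixed and $\Omega$ is Gaussian [5, Proposition 4.1], and they expect the same of other sketches. Two gaps separate this estimate from their algorithm. The vectors that the algorithm produces depend on $\Omega$, and its sketch is sparse and discrete. The subspace embedding property [2] closes neither gap, since it gives no lower bound on the sketched inner product of orthogonal vectors.

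In this work we close both gaps. The expected extension is false in two ways, and we prove that, up to a factor $s^\varepsilon$ in the sparsity, these are the only two. The main step is a least singular value estimate for $(\Omega V)^T\Omega U$, where $U$ and $V$ are orthonormal bases of two arbitrary subspaces. To our knowledge, it is new even for dense sign matrices.

The closest results in numerical analysis concern elimination without pivoting after a Gaussian perturbation [12] or a Haar orthogonal transformation [14], and they rely on continuous distributions. For discrete matrices, least singular value bounds are known when the entries are independent [11, 13] or independent up to symmetry [8, 15]. Here all entries are quadratic forms in the same signs, with arbitrary coefficients. We borrow the division into structured and unstructured vectors from [13], the separate treatment of sparse vectors from [11], decoupling from [3], the use of Hölder's inequality from [6], and the restriction to small blocks of coordinates from [15]. The additional difficulty is that decoupling sees only the symmetric part of an oblique projector. We handle it with Proposition 4.3 and a dichotomy on principal angles.

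Section 2 collects preliminaries. Section 3 states the results, and Section 4 proves the main estimate. Section 5 treats the Lanczos algorithm, and Section 6 concludes. Arithmetic is exact except in Appendix A.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa$ for the condition number, and $X_k$ for the first $k$ columns of $X$. The restriction of a vector $x$ to an index set $J$ is $x_J$, and $t_+=\max(t,0)$.

The matrix $S\in\{0,\pm1\}^{s\times n}$, with $2\le s\le n$, has independent columns $\omega_1,\dots,\omega_n$. Each column has $\zeta$ independent random signs in a uniformly random set of $\zeta$ positions. The sparse sign sketch is $\Omega=\zeta^{-1/2}S$. Always $\|S\|\le n$ and $\|\Omega\|^2\le n$.

## 2. Preliminaries

### 2.1. The randomized two-sided Gram–Schmidt process

Let $X,Y$ have full column rank, with columns $x_k,y_k$. Step $k$ of the process computes
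$$\tilde q_k=x_k-Q_{k-1}(\Omega P_{k-1})^T\Omega x_k,\qquad \tilde p_k=y_k-P_{k-1}(\Omega Q_{k-1})^T\Omega y_k .$$
It breaks down if $d_k=\langle\Omega\tilde q_k,\Omega\tilde p_k\rangle$ vanishes. Otherwise the vectors are rescaled so that $\langle\Omega q_k,\Omega p_k\rangle=1$ and $\|q_k\|=\|p_k\|$.

Let $U_k,V_k$ be orthonormal bases of the ranges of $X_k,Y_k$, and put
$$M_k=(\Omega V_k)^T\Omega U_k,\qquad \sigma_k=\sigma_{\min}(M_k).$$
We also allow an *initial block of size $k_0$*. Given an SVD $M_{k_0}=W\Sigma Z^T$, one sets $Q_{k_0}=U_{k_0}Z\Sigma^{-1/2}$ and $P_{k_0}=V_{k_0}W\Sigma^{-1/2}$, and then continues as above. The case $k_0=1$ is the original process.

**Proposition 2.1.** *If $\sigma_k\ge t>0$ for $k_0\le k\le m$, then the process with an initial block of size $k_0$ does not break down, and $\kappa(Q),\kappa(P)\le 2mn/t$.*

*Proof.* In the bases $[Q_{k-1},\tilde q_k]$ and $[P_{k-1},\tilde p_k]$, the sketched Gram matrix is $\operatorname{diag}(I,d_k)$. Hence $\sigma_k>0$ implies $d_k\ne0$. A change of bases gives $Q_kP_k^T=U_kM_k^{-1}V_k^T$. Subtracting two consecutive identities gives $\|q_k\|\|p_k\|\le2/t$, and this bound also holds in the initial block. Thus $\|Q\|^2,\|P\|^2\le2m/t$. Finally, $P^T\Omega^T\Omega$ is a left inverse of $Q$, and $Q^T\Omega^T\Omega$ is a left inverse of $P$. ∎

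### 2.2. Pivot sets

Let $\mathcal X\subset\mathbb R^n$ be a subspace. Choose a square submatrix of maximal absolute determinant in a basis of $\mathcal X$, and call its row set $J$ a *pivot set*. By Cramer's rule, $\mathcal X$ has a *pivot basis* $(x^{(j)})_{j\in J}$ that restricts to the identity on $J$ and has all entries in $[-1,1]$. If $\mathcal Z\subset\mathcal X$ is a subspace, its restriction to $J$ has a pivot set $J_{\mathcal Z}\subset J$. Consequently
$$\|x\|\le n^2\|x_J\|_\infty\quad(x\in\mathcal X),\qquad \|z\|\le n^3\|z_{J_{\mathcal Z}}\|_\infty\quad(z\in\mathcal Z).\tag{2.1}$$

### 2.3. The inverse Littlewood–Offord theorem

We use the following continuous inverse theorem of Nguyen and Vu [9, Section 2]; see also [8]. It is stated after rescaling to an arbitrary $\|v\|$.

**Theorem 2.2.** *For $B>0$ and $0<\epsilon<1$ there is $C$ with the following property. Let $v\in\mathbb R^N$, $\beta>0$ and $N^\epsilon\le N'\le N$. Suppose that, for independent random signs,*
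$$\rho=\sup_c\mathbb P\Big(\Big|\sum_t\pm v_t-c\Big|\le\beta\Big)\ge N^{-B}.$$
*Then all but $N'$ entries of $v$ are within $\beta$ of a proper progression $\Gamma=\{\sum_{j\le r}l_jg_j: l_j\in\mathbb Z,\ |l_j|\le L_j\}$ with $r\le C$ and $|\Gamma|\le\max(1,C\rho^{-1}/\sqrt{N'})$. Moreover $g_j=\beta p_j/p$ for integers $0<p\le C\sqrt{N'}$ and $|p_j|\le C\sqrt{N'}\,\|v\|/\beta$.*

## 3. Breakdown with sparse sign sketches

### 3.1. Two obstructions

For unit vectors $x,y$, set $c_{ij}=x_iy_j+x_jy_i$ and
$$\chi(x,y)^2=\langle x,y\rangle^2+\sum_{i<j}c_{ij}^2=1+2\langle x,y\rangle^2-2\sum_ix_i^2y_i^2 .$$
We write $\chi$ for this quantity at the normalized first columns of $X$ and $Y$. It costs $O(n)$ operations to compute, and $\chi^2\ge1/2$ if one of the two vectors has all entries bounded by $1/2$.

**Proposition 3.1.**

*(i) For every $s$, $\zeta$ and every realization of $\Omega$, we have $\sigma_1\le n\chi$. Moreover, $\chi=0$ exactly when the first columns are multiples of $e_i+e_j$ and $e_i-e_j$, in some order, for some $i\ne j$.*

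*(ii) Let $X=[e_1,\dots,e_m]$ and $Y=[e_{m+1},\dots,e_{2m}]$, so that $\chi=1$. For each $k\le m$, with probability at least $1-k\zeta^2/s$, all of $M_1,\dots,M_k$ are singular.*

*Proof.* Since $\|\omega_i\|^2=\zeta$,
$$\langle Sx,Sy\rangle=\zeta\langle x,y\rangle+\sum_{i<j}c_{ij}\langle\omega_i,\omega_j\rangle .\tag{3.1}$$
Cauchy–Schwarz gives the bound in (i). Next, $\chi=0$ means that $xy^T+yx^T$ is diagonal with zero trace. Its nonzero eigenvalues are then $\pm1$, with eigenvectors $x\pm y$, so these are multiples of coordinate vectors. The converse is immediate.

For (ii), two columns of $S$ have intersecting supports with probability at most $\zeta^2/s$. If the support of $\omega_1$ misses those of $\omega_{m+1},\dots,\omega_{m+k}$, the first column of $(\Omega Y_k)^T\Omega X_k$ is zero. ∎

The exceptional pair in (i) defeats every sketch with columns of equal norm, including the subsampled randomized Hadamard transform. In (ii), take $\zeta=8$ and $s\asymp m\log m$. Then even $M_m$ is singular with probability tending to one, so no look-ahead or reordering can help.

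### 3.2. The main theorem

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$ and $D\ge1$. There is $C=C(\varepsilon,D)$ with the following property. Suppose $Cm\log s\le s\le n\le s^D$, let $X,Y\in\mathbb R^{n\times m}$ be arbitrary matrices of full column rank, and put*
$$k_0=\max\{2,\lceil s^{1+2\varepsilon}/\zeta^2\rceil\}.$$
*With probability at least $1-s^{-\varepsilon/60}$, the following hold.*

*(i) If $k_0\le m$, then $\sigma_k\ge n^{-C}$ for all $k_0\le k\le m$. The process with an initial block of size $k_0$ does not break down, and $\kappa(Q),\kappa(P)\le n^C$.*

*(ii) If $\zeta\ge s^{1/2+\varepsilon}$ and $\chi>0$, the original process does not break down, and*
$$\kappa(Q),\ \kappa(P)\le n^C/\chi .$$

By Proposition 3.1, the exponent $1/2$ in (ii) cannot be lowered, and the condition $\chi>0$ cannot be dropped. The block size in (i) is optimal up to a factor $O(s^{2\varepsilon})$.

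**Remark 3.3.** Take $s=O(m\log m)$ and $\zeta=\lceil s^{1/2+\varepsilon}\rceil$ with $\varepsilon<1/2$. Applying the sketch costs $O(nm\zeta)=o(nm^2)$ in total, so the savings over the classical process described in [5] are retained. Here $k_0=2$, so a single initial $2\times2$ block makes the process safe for every input.

Theorem 3.2 follows from an estimate for one step. Put $\chi_1=\chi$, and $\chi_k=1$ for $k\ge2$.

**Theorem 3.4.** *For $\varepsilon,D$ as above and $a>0$ there is $C$ such that, if $Ck\log s\le s\le n\le s^D$ and $k\zeta^2\ge s^{1+2\varepsilon}$, then for every input*
$$\mathbb P(\sigma_k<\chi_kn^{-C})\le\begin{cases}s^{-a},&k\ge\log^2s,\\ s^{-\varepsilon/50},&k<\log^2s.\end{cases}$$

*Proof of Theorem 3.2.* Apply Theorem 3.4 with $a=2$ to every $k\le m$ with $k\zeta^2\ge s^{1+2\varepsilon}$. For large $s$, the failure probabilities sum to at most $s^{-1}+s^{-\varepsilon/50}\log^2s\le s^{-\varepsilon/60}$. Now apply Proposition 2.1 and enlarge $C$. ∎

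## 4. Theoretical analysis

In this section we prove Theorem 3.4. A small $\sigma_k$ forces one column of $S$ to satisfy a nearly exact linear or quadratic equation. We show that this is likely only if a certain vector lies close to a small deterministic set. We then show that this vector, which solves a system of sketched equations, avoids any such set.

Put $\nu=s^{\varepsilon/4}$ and $\alpha=\varepsilon/12$. Our assumptions are
$$s\le n\le s^D,\qquad k\zeta^2\ge\nu^8s,\qquad s\ge C_0k\log s,$$
where $C_0\ge1$ is chosen last. They imply $\zeta\ge\nu^4$. Throughout, $s$ is large in terms of all constants. An event has *overwhelming probability* if its complement has probability $O(s^{-B})$ for every $B$, uniformly in the data.

A set of columns *touches* the rows in the union of its supports. With overwhelming probability,
$$\text{for every $t$, any $t$ columns of $S$ touch at least }\tfrac12\min(t\zeta/\nu,s)\text{ rows.}\tag{4.1}$$
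Indeed, $t$ given columns are supported in a given set of at most $s/2$ rows with probability at most $2^{-t\zeta}$. So the failure probability is at most $\sum_{t\ge1}(n\,s^{\zeta/\nu}2^{-\zeta})^t$.

### 4.1. Concentrated vectors

For a real family $z=(z_r)_{r\in I}$, draw $r_1,\dots,r_N$ uniformly from $I$, with or without replacement. Define
$$\mathcal L_\beta(z)=\mathbb E\,\sup_c\mathbb P\Big(\Big|\sum_{t=1}^N\pm z_{r_t}-c\Big|\le\beta\ \Big|\ r_1,\dots,r_N\Big).$$

**Lemma 4.1.** *Let $h,H>0$ be constants and $\beta\ge n^{-H}$. There is a deterministic family $\mathcal G$ of $n^{O(1)}$ subsets of $\mathbb R$, each containing $0$ and of size at most $s^{(h-\alpha)_+}$, with the following property. If $\|z\|_\infty\le n^H$, $\nu^2\le N\le s$ and $\mathcal L_\beta(z)\ge s^{-h}$, then for some $\Gamma\in\mathcal G$ all but $4\nu|I|/N$ entries of $z$ are within $\beta$ of $\Gamma$.*

*Proof.* With probability at least $s^{-h}/2$, the supremum in the definition of $\mathcal L_\beta$ is at least $s^{-h}/2$. Apply Theorem 2.2 to such a sample with $N'=\nu$. The resulting progression has the required size, because $\sqrt\nu=s^{3\alpha/2}$. It is specified by $O(1)$ integers of size $n^{O(1)}$, and these choices define $\mathcal G$.

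Hence one fixed $\Gamma\in\mathcal G$ is within $\beta$ of all but $\nu$ sampled entries with probability at least $n^{-O(1)}$. If more than $4\nu|I|/N$ entries of $z$ were farther than $\beta$ from $\Gamma$, Chernoff's bound would make this probability at most $e^{-\nu}$. That bound holds for both kinds of sampling [7]. ∎

Fix $R\subset\{1,\dots,s\}$ with $|R|\le\zeta/2$, and a sample size $N$ with $\zeta/3\le N\le s-|R|$. Given a constant $a_0>0$, call $x\in\mathbb R^n$ *$\beta$-concentrated* if
$$\mathcal L_\beta\big((Sx)_{R^c}\big)\ge s^{-a_0},$$
with sampling without replacement. This property depends on $S$.

**Lemma 4.2.** *Let $a_0,H$ be constants, with $C_0$ large in terms of them. Let $\dim\mathcal X\le2k$ and $\beta\ge n^{-H}$. There is a deterministic set $\mathcal N\subset\mathcal X$ such that, with overwhelming probability, every $\beta$-concentrated $x\in\mathcal X$ with $\|x\|\le n^H$ is within $n^3\beta$ of $\mathcal N$. Moreover:*

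*(i) if $k\ge\log^2s$, then $|\mathcal N|\le s^{(4a_0+1)k}$;*

*(ii) if $k<\log^2s$ and $a_0=\alpha$, then $\mathcal N=\{0\}$.*

*Proof.* Take a $(\beta/n)$-net of size $n^{O(k)}$ of the ball of radius $n^H$ in $\mathcal X$. Let $\hat x$ be the net point nearest to a concentrated $x$. By Lemma 4.1 with $h=a_0$, there is $\Gamma\in\mathcal G$ such that
$$\text{all but $12\nu s/\zeta$ entries of $(S\hat x)_{R^c}$ are within $2\beta$ of $\Gamma$.}\tag{4.2}$$

Now fix a pair $(\hat x,\Gamma)$, and call $i$ *bad* if $\operatorname{dist}(2\hat x_i,\Gamma-\Gamma)>4\beta$. Suppose there are at least $k/\nu$ bad indices. Condition on supports satisfying (4.1). The bad columns touch at least
$$K=\max\{\zeta,\tfrac12\min(k\zeta/\nu^2,s)\}$$
rows, of which at least $K/2$ lie outside $R$.

In such a row, flipping the sign in a bad column $i$ changes the entry of $S\hat x$ by $\pm2\hat x_i$. So the entry is farther than $2\beta$ from $\Gamma$ with probability at least $1/2$, independently over the rows. Except with probability $e^{-K/16}$, at least $K/8$ entries are that far. Since $K\ge\nu^4s/(2\zeta)$, this contradicts (4.2). Since also $K\ge\frac12C_0k\log s$, a union bound over all pairs leaves a failure probability of at most $e^{-K/32}\le e^{-\zeta/32}$.

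Thus, for each concentrated $x$, there is $\Gamma\in\mathcal G$ such that fewer than $k/\nu$ entries of $x$ are farther than $3\beta$ from $\frac12(\Gamma-\Gamma)$. In case (ii), $\Gamma=\{0\}$ and $k/\nu<1$, so $\|x\|_\infty\le3\beta$. In case (i), the possible pivot coordinates of $x$ are covered by
$$n^{O(1+k/\nu)}(s^{2a_0})^{2k}\le s^{(4a_0+1)k}$$
cubes of side $6\beta$. Choose one point of $\mathcal X$ for each cube and use (2.1). ∎

### 4.2. Approximate solutions avoid small sets

Let $\mathcal Y\subset\mathbb R^n$ be a subspace and $w\in\mathbb R^s$. Call $q$ a *$\beta$-solution for $(\mathcal Y,w)$* if
$$|\langle Sy,Sq-w\rangle|\le\beta\|y\|\qquad\text{for all }y\in\mathcal Y .$$
A vector within distance $t$ of a $\beta$-solution is a $(\beta+n^2t)$-solution.

**Proposition 4.3.** *For $a_1>0$ and $0<\delta\le1$ there are $\gamma\in(0,1/8)$ and $C$, depending only on $a_1,\delta,\varepsilon,D$, with the following property. Let $k\ge\log^2s$, let $H$ be any constant, and let $\beta\ge n^{-H}$. Fix $w$, subspaces $\mathcal Z\subset\mathcal X$ and $\mathcal Y$, and a set $\mathcal N\subset\mathcal X$, with*
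$$\dim\mathcal X\le(1+\gamma)k,\quad\dim\mathcal Y\ge(1-\gamma)k,\quad\dim\mathcal Z\le(1-\delta)k,\quad|\mathcal N|\le s^{a_1k}.$$
*With overwhelming probability, every $\beta$-solution $q\in\mathcal N+\mathcal Z$ for $(\mathcal Y,w)$ with $\|q\|\le n^H$ satisfies $\|q\|\le n^C\beta$.*

*Proof.* Put
$$h_0=\lceil2(a_1+2+10D)/\delta\rceil,\qquad\gamma=\alpha/(20h_0)\le\delta/8 .$$
Enlarging $\mathcal X$, we may assume $\dim\mathcal X\ge k$. Split its pivot set $J$ into at most $6/\gamma$ parts $J_l$, with sizes between $\gamma k/3$ and $\gamma k$. Define
$$\rho_\beta(q)=\min_l\mathcal L_\beta(q_{J_l}),$$
where $N=\lceil\nu^3\rceil$ indices are sampled with replacement.

*Step 1: many independent rows.* Let $Y_l$ be a pivot basis of $\{y\in\mathcal Y:y_{J_l}=0\}$, a space of dimension at least $(1-2\gamma)k$. The matrix $B_l=SY_l$ does not depend on the columns of $S$ in $J_l$. Put
$$d=\lceil(1-4\gamma)k\rceil,\qquad L=\Big\lfloor\frac\gamma{10}\min\Big(\frac\zeta\nu,\frac sk\Big)\Big\rfloor,\qquad\lambda=\frac{L\zeta}{4s}.$$
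The minimum tends to infinity, so $L\ge1$ and $\lambda k\ge\gamma\nu^4/80$.

Let $\mathcal E_l$ be the event that $B_l$ contains $L$ disjoint sequences of $d$ rows, in which every row is at distance at least $1/n$ from the span of its predecessors in the sequence. We claim that $\mathcal E=\bigcap_l\mathcal E_l$ has overwhelming probability.

Condition on supports satisfying (4.1), and build the sequences by exposing the signs of one row at a time. The span $E$ of an unfinished sequence has codimension at least $2\gamma k$. Since $\sum_j\operatorname{dist}(e_j,E)^2=\operatorname{codim}E$, at least $\gamma k$ pivot indices $j$ of $Y_l$ satisfy $\operatorname{dist}(e_j,E)\ge1/n$. By (4.1), their columns touch more than $4Lk$ rows. So in each of the first $4Lk$ trials we can expose a new row touched by such a column $j$. Flipping its sign in column $j$ changes the row of $B_l$ by $\pm2e_j$, so the row can be appended with conditional probability at least $1/2$. We need at most $Lk$ successes, so the construction fails with probability at most $e^{-Lk/2}$.

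*Step 2: one fixed vector.* Let $T\subset J_l$ and $\Sigma_T=\sum_{i\in T}q_iZ_i$. Here the $Z_i$ are independent, and each is a sum of a Poisson($\lambda$) number of random signs. We claim that for fixed $q$ and any $b>0$,
$$\mathbb P(\mathcal E_l,\ q\text{ is a $b$-solution})\le2(s+1)^{|T|}\big(\mathbb P(|\Sigma_T|\le n^3b)+e^{-n}\big)^d.\tag{4.3}$$

Condition on the columns outside $T$, and assume $\mathcal E_l$ holds. A $b$-solution satisfies $\|B_l^T\sum_{i\in T}q_i\omega_i-c\|\le nb$ for a fixed vector $c$. Replace the columns in $T$ by columns with independent entries, equal to $\pm1$ with probability $\zeta/(2s)$ each and to $0$ otherwise. The original law is recovered by conditioning each column to have $\zeta$ nonzeros. As $\zeta$ is the most likely count, the replacement costs a factor of at most $(s+1)^{|T|}$.

The characteristic function of $\Sigma_T$ is $\varphi(t)=\exp(-\lambda\sum_{i\in T}(1-\cos q_it))$. Let $b_r$ be the rows of $B_l$, and let $\xi\sim N(0,(nb)^{-2}I)$. We use
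$$\mathbf 1_{\|v\|\le nb}\le2\,\mathbb E_\xi e^{\mathrm i\langle\xi,v\rangle},\qquad|1-p+p\cos t|\le e^{-p(1-\cos2t)/4}\quad(0\le p\le1).$$
They bound the probability in the independent model by
$$2\,\mathbb E_\xi\prod_r\varphi(2\langle b_r,\xi\rangle)^{1/L}.$$
Keep only the rows in the $L$ sequences. By Hölder's inequality, it suffices to bound $\mathbb E_\xi\prod_{r\in I}\varphi(2\langle b_r,\xi\rangle)$ for each single sequence $I$. Given its predecessors, $2\langle b_r,\xi\rangle$ is normal with some mean $\mu$ and standard deviation $\varsigma\ge2/(n^2b)$. The conditional expectation of its factor is therefore
$$\mathbb E\big[e^{\mathrm i\mu\Sigma_T}e^{-\varsigma^2\Sigma_T^2/2}\big]\le\mathbb P(|\Sigma_T|\le n^3b)+e^{-n}.$$
This proves (4.3).

For $T=J_l$, the variable $\Sigma_T$ is a sum of a Poisson($\lambda|J_l|$) number of independent terms $\pm q_i$, with $i$ uniform in $J_l$. Since $\lambda|J_l|\ge2N$, there are at least $N$ terms except with probability $e^{-N/4}$. Hence, for a constant $h\ge0$,
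$$\rho_{n^3b}(q)\le s^{-h}\quad\Longrightarrow\quad\mathbb P(\mathcal E,\ q\text{ is a $b$-solution})\le s^{(2\gamma-(1-4\gamma)h)k}.$$

Suppose that a deterministic class $\mathcal C$ is covered by $s^{\tau k}$ sets of diameter at most $n^4b$, and that $\rho_{n^{10}b}\le s^{-h}$ on $\mathcal C$. Choose a representative in $\mathcal C$ from each set that meets it. If $\mathcal C$ contains a $b$-solution, some representative is an $n^7b$-solution. A union bound gives
$$\tau+3\gamma\le(1-4\gamma)h\quad\Longrightarrow\quad\mathbb P(\mathcal E,\ \mathcal C\text{ contains a $b$-solution})\le s^{-\gamma k}.\tag{4.4}$$

*Step 3: counting.* From now on, all classes consist of vectors in $\mathcal X$ of norm at most $n^H$. Let $b\ge\beta$, and let $h$ be a constant. If $\rho_b(q)\ge s^{-h}$, Lemma 4.1 applies to every part, with at most $8k/\nu^2$ exceptional coordinates in total. The sets $\Gamma$, the exceptional positions, and the values there up to $b$ can be chosen in $n^{O(1+k/\nu^2)}\le s^{\gamma k}$ ways. So for any $T\subset J$,
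$$\{q_T:\rho_b(q)\ge s^{-h}\}\text{ is covered by }s^{\gamma k+(h-\alpha)_+|T|}\text{ cubes of side }2b.\tag{4.5}$$

*Step 4: very small concentration.* For integers $j\ge h_0$, consider the class of $q\in\mathcal N+\mathcal Z$ with $s^{-j-1}<\rho_\beta(q)\le s^{-j}$. Only $O(1)$ of these classes are nonempty, since $\rho_\beta\ge n^{-O(1)}$ by the pigeonhole principle. On the $j$-th class,
$$\rho_{n^{10}\beta}\le n^{10}\rho_\beta\le s^{-(j-10D)}.$$
Apply (4.5) with $T=J_{\mathcal Z}$ in each translate of $\mathcal Z$. By (2.1), this gives a cover as in (4.4) with $\tau=a_1+\gamma+(1-\delta)(j+1)$. By the choice of $h_0$,
$$\tau+3\gamma\le a_1+2+(1-\delta)j\le(1-\delta/2)j-10D\le(1-4\gamma)(j-10D).$$
So with overwhelming probability, every solution under consideration has $\rho_\beta(q)>s^{-h_0}$.

*Step 5: intermediate concentration.* Put $b_t=n^{10t}\beta$ and $h_t=h_0-t\alpha/2$. As long as $h_t>\alpha$, consider the class
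$$\rho_{b_t}(q)\ge s^{-h_t},\qquad\rho_{b_{t+1}}(q)<s^{-h_{t+1}}.$$
By (4.5) with $T=J$, we may take $\tau=\gamma+(1+\gamma)(h_t-\alpha)$. The condition in (4.4) holds with $h=h_{t+1}$, since $4\gamma+5\gamma h_0\le\alpha/2$.

So with overwhelming probability, every remaining solution satisfies $\rho_{b_t}(q)\ge s^{-h_t}$ for the first $t$ with $h_t\le\alpha$. Let $b'$ be this $b_t$. At this level the only set in Lemma 4.1 is $\{0\}$. Hence at most $8k/\nu^2\le k/\nu$ pivot coordinates of $q$ exceed $b'$ in absolute value.

*Step 6: sparse vectors.* Put $b'_t=n^{11t}b'$ and $j_t=k/\nu^{t+1}$. As long as $j_t\ge1$, consider the class of vectors with at most $j_t$ pivot coordinates above $b'_t$, and more than $j_{t+1}$ above $b'_{t+1}$. It is covered by $n^{O(j_t)}$ sets of diameter at most $n^4b'_t$.

For each representative, some part $J_l$ contains a set $T$ of $\lceil\gamma j_{t+1}/6\rceil\le j_t$ coordinates above $b'_{t+1}$. Whenever $\Sigma_T$ has at least one term, flipping its sign changes the sum by more than $2b'_{t+1}$. Therefore
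$$\mathbb P(|\Sigma_T|\le n^{10}b'_t)\le1-\tfrac12(1-e^{-\lambda|T|})\le1-\tfrac14\min(1,\lambda|T|).$$
We have $d\ge k/2$ and $\min(k,\lambda k|T|)\ge\nu j_t$. By (4.3) with $b=n^7b'_t$, the probability that $\mathcal E$ holds and the class contains a $b'_t$-solution is at most
$$n^{O(j_t)}e^{-\nu j_t/10}\le e^{-\nu/20}.$$

After at most $4/\varepsilon$ steps, $j_t<1$. All pivot coordinates of a remaining solution are then at most $b'_t$, so $\|q\|\le n^2b'_t\le n^C\beta$. The numbers of iterations in Steps 5 and 6 do not depend on $H$, so neither does $C$. ∎

### 4.3. Proof of Theorem 3.4

*Constants.* Put $a_1=16(a+2)+1$. Let $(\gamma_1,C_1)$ be given by Proposition 4.3 for $\delta=1$, and $(\gamma_2,C_2)$ for $\delta=\gamma_1$. Define
$$\eta=n^{-C_1-13},\qquad\theta=\eta\,n^{-C_1-11},\qquad\beta=\theta\,n^{-C_2-10},\qquad\sigma=\beta\eta\,n^{-5}.$$
Choose $H$ with $n^{-H}=\sigma$, and then $C_0$. Call $k$ *large* if $k\ge\log^2s$, and *small* otherwise. In the definition of concentration, take $a_0=4(a+2)$ for large $k$ and $a_0=\alpha$ for small $k$.

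*The case $k=1$.* Assume $\chi>0$. If all $|c_{ij}|\le\chi/n^2$ for $i\ne j$, then $|\langle x,y\rangle|\ge0.9\chi$, and (3.1) gives $\sigma_1\ge0.4\chi$. Otherwise, fix $i$ such that $|c_{ij}|>\chi/n^2$ for some $j\ne i$. Let $z_i=0$ and $z_j=c_{ij}/\chi$ for $j\ne i$, so that $n^{-2}\le\|z\|\le1$. The right side of (3.1) is $\chi\langle\omega_i,Sz\rangle$ plus a term independent of $\omega_i$. By Lemma 4.2(ii) with $R=\emptyset$ and $N=\zeta$, with overwhelming probability $z$ is not $n^{-6}$-concentrated. Hence $\mathbb P(\zeta\sigma_1\le\chi n^{-6})\le2s^{-\alpha}$.

*Reduction to one column.* Let $k\ge2$, and let $\mathcal X,\mathcal Y$ be the ranges of $X_k,Y_k$. If $\zeta\sigma_k\le\sigma$, there is a unit $\sigma$-solution $q\in\mathcal X$ for $(\mathcal Y,0)$. By (2.1), $|q_i|\ge n^{-2}$ for one of the $k$ pivot indices $i$ of $\mathcal X$. Fix $i$, and let $\mathcal B_i$ be the event that such a $q$ exists. We shall prove
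$$\mathbb P(\mathcal B_i)\le4s^{-a_0/4}.\tag{4.6}$$
Summing over $i$ then proves both cases of the theorem.

Write $\omega=\omega_i$, and let $S_0$ be $S$ with column $i$ set to zero. Fix subspaces $\mathcal X'\subset\mathcal X$ and $\mathcal Y'\subset\mathcal Y$ of dimension $k-1$ whose vectors vanish at $i$. All subspaces to which we apply Lemma 4.2 and Proposition 4.3 below vanish at $i$, so their conclusions depend only on $S_0$.

With $x^{(i)}$ the pivot basis vector, we have $Sx^{(i)}=g+\omega$, where $g=S_0x^{(i)}$. Also $q-q_ix^{(i)}$ lies in $\mathcal X'$ and has norm at most $n$. So on $\mathcal B_i$, every $p\in\mathcal Y$ satisfies
$$|\langle Sp,g+\omega\rangle|\le n^2\sigma\|p\|+n^3\max_{x\in\mathcal X',\,\|x\|=1}|\langle Sp,Sx\rangle|.\tag{4.7}$$
Call $S_0$ *degenerate* if there is a unit $p\in\mathcal Y$ with $|p_i|\le\eta$ such that $p^0=p-p_ie_i$ is an $\eta$-solution for $(\mathcal X',0)$.

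*The degenerate case.* Choose such a $p$ as a function of $S_0$. On $\mathcal B_i$, (4.7) gives
$$|\langle Sp^0,g+\omega\rangle|\le n^6\eta .$$
Given $S_0$, this has probability at most $s^{-a_0}$ unless $p^0$ is $n^6\eta$-concentrated, with $R=\emptyset$ and $N=\zeta$.

The vector $p^0$ has norm at least $1/2$ and lies in a fixed space of dimension at most $k$. With overwhelming probability, if it is concentrated then it is within $n^9\eta$ of a point $\hat p$ of the set $\mathcal N$ from Lemma 4.2. For small $k$, $\hat p=0$. For large $k$, $\hat p$ is an $n^{12}\eta$-solution, and Proposition 4.3 with $\mathcal Z=\{0\}$ gives $\|\hat p\|\le1/n$. Both contradict $\|p^0\|\ge1/2$. The degenerate case therefore contributes at most $2s^{-a_0}$ to (4.6).

*The nondegenerate case.* Let $U',V'$ be orthonormal bases of $\mathcal X',\mathcal Y'$, and put
$$F=SU',\qquad G=SV',\qquad M=G^TF,\qquad\Pi=FM^{-1}G^T .$$
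Nondegeneracy implies $\sigma_{\min}(M)>\eta$. Counting dimensions gives a unit $p\in\mathcal Y$ with $F^TS_0p=0$, and nondegeneracy implies $|p_i|>\eta$. Put
$$g'=S_0p/p_i,\qquad\tilde p=p/p_i-V'M^{-T}F^T\omega .$$
Then $\|\tilde p\|\le n^3/\eta$, $S\tilde p=g'+\omega-\Pi^T\omega$ and $F^TS\tilde p=0$. By (4.7), on $\mathcal B_i$ we have
$$|f(\omega)|\le\beta,\qquad\text{where } f(\omega)=\langle g'+\omega-\Pi^T\omega,\ g+\omega\rangle .$$
As $\|\omega\|^2=\zeta$, the function $f$ is $-\omega^T\Pi\omega$ plus an affine function, with coefficients depending only on $S_0$.

Choose a random subset $R$ of size $\lfloor\zeta/2\rfloor$ of the support of $\omega$. Write $\omega=u+v$, with $u$ supported on $R$ and $v$ off $R$. Obtain $u',v'$ by resampling the signs. Given $S_0$ and the supports, two applications of Cauchy–Schwarz, as in [3], show that
$$\mathbb P(|f(u+v)|\le\beta)^4\le\mathbb P\big(|f|\le\beta\text{ at all of }u+v,\ u'+v,\ u+v',\ u'+v'\big).$$
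Put $w=u-u'$. On the event on the right, the alternating sum of the four values gives $|\langle v-v',(\Pi+\Pi^T)w\rangle|\le4\beta$. We have
$$(\Pi+\Pi^T)w=Sx,\qquad x=q_w+p_w,\qquad q_w=U'M^{-1}G^Tw,\qquad p_w=V'M^{-T}F^Tw,$$
with $\|q_w\|,\|p_w\|\le n^3/\eta$. Averaging and using Jensen's inequality gives
$$\mathbb P(\mathcal B_i,\text{ nondegenerate})^4\le s^{-a_0}+\mathbb P(\text{nondegenerate},\ x\text{ is }4\beta\text{-concentrated}),\tag{4.8}$$
where concentration refers to this $R$ and to $N=\zeta-|R|$. To prove (4.6), it remains to bound the last probability by $2s^{-a_0}$. Note that $(R,w)$ is independent of $S_0$.

*Small $k$.* By Lemma 4.2(ii) for $\mathcal X'+\mathcal Y'$, with overwhelming probability a concentrated $x$ satisfies $\|Sx\|\le4n^4\beta$. Since $k\ge2$, there is a unit vector $e$ in the range of $F$, and $\Pi e=e$. As above, $(\Pi+\Pi^T)e=Sz$ with $z\in\mathcal X'+\mathcal Y'$ and $\|z\|\le2n/\eta$. From $\langle Sz,e\rangle=2$ we get $\|z\|\ge2/n$.

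So with overwhelming probability, $z$ is not $4n^4\beta$-concentrated when $\lfloor\zeta/2\rfloor$ indices are sampled from all rows. Since $z$ depends only on $S_0$ and $\langle w,Sz\rangle=\langle Sx,e\rangle$, the inequality $\|Sx\|\le4n^4\beta$ then has conditional probability at most $s^{-\alpha}$. This gives the required bound.

*Large $k$.* With overwhelming probability, $w$ has at least $\zeta/8$ nonzero entries, each equal to $\pm2$. Fix such a pair $(R,w)$. For a fixed subspace $\mathcal W$ of dimension at least $k/2$ vanishing at $i$, with overwhelming probability
$$\text{no $n^{-4}$-solution for $(\mathcal W,w)$ or $(\mathcal W,2w)$ has norm at most $n^{-4}$.}\tag{4.9}$$
Indeed, otherwise $|\langle Sy^{(j)},w\rangle|\le1$ for every vector $y^{(j)}$ of a pivot basis of $\mathcal W$. Given the nonpivot columns, these events are independent. The $j$-th fails with probability at least $1/2$ if $\omega_j$ meets the support of $w$, which has probability at least $1-e^{-\zeta^2/(8s)}$. So all of them hold with probability at most $\exp(-\frac18\min(k,k\zeta^2/(8s)))$.

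By construction, $q_w$ is a $0$-solution for $(\mathcal Y',w)$, and $p_w$ is a $0$-solution for $(\mathcal X',w)$. Suppose that $x$ is concentrated. By Lemma 4.2(i), we may assume that $x$ is within $4n^3\beta$ of a point $\hat x$ in a fixed set $\mathcal N\subset\mathcal X'+\mathcal Y'$ of size at most $s^{a_1k}$.

Let $\mathcal Z\subset\mathcal X'$ be spanned by the principal vectors whose angle with $\mathcal Y'$ has sine at most $\theta$. Then
$$\operatorname{dist}(z,\mathcal Y')\le\theta\|z\|\quad(z\in\mathcal Z),\qquad\operatorname{dist}(z,\mathcal Z)\le\theta^{-1}\operatorname{dist}(z,\mathcal Y')\quad(z\in\mathcal X').\tag{4.10}$$

**Case 1: $\dim\mathcal Z>(1-\gamma_1)k$.** Here $x$ itself solves nearly $k$ equations. For $z\in\mathcal Z$, the equations for $p_w$ and $q_w$ give
$$|\langle Sz,Sx-2w\rangle|=|\langle Sz,Sq_w-w\rangle|\le n\theta\|z\|\,\|Sq_w-w\|\le n^6(\theta/\eta)\|z\|.$$
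The space $\mathcal X''=\mathcal Y'+(\mathcal X'\cap\mathcal Z^\perp)$ has dimension at most $(1+\gamma_1)k$, and $\operatorname{dist}(x,\mathcal X'')\le n^3\theta/\eta$. The orthogonal projection of $\hat x$ onto $\mathcal X''$ is within $n^4\theta/\eta$ of $x$. It is therefore a solution for $(\mathcal Z,2w)$ with tolerance $n^7\theta/\eta=n^{-C_1-4}$. Apply Proposition 4.3 with $\delta=1$ to the projection of $\mathcal N$. It shows that this solution has norm at most $n^{-4}$, contradicting (4.9).

**Case 2: $\dim\mathcal Z\le(1-\gamma_1)k$.** Here $x$ nearly determines $q_w$ modulo $\mathcal Z$. For each point of $\mathcal N$, fix a decomposition $\hat x=\hat q+\hat p$ with $\hat q\in\mathcal X'$ and $\hat p\in\mathcal Y'$. Then $\operatorname{dist}(q_w-\hat q,\mathcal Y')\le4n^3\beta$. By (4.10), $q_w$ is within $4n^3\beta/\theta$ of a point of $\hat q+\mathcal Z$. That point is a solution for $(\mathcal Y',w)$ with tolerance $n^6\beta/\theta=n^{-C_2-4}$. Apply Proposition 4.3 with $\delta=\gamma_1$ to $\mathcal Z$ and the set of all $\hat q$. Again the solution has norm at most $n^{-4}$, contradicting (4.9).

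So for large $k$, the last probability in (4.8) is smaller than any power of $1/s$. This proves (4.6) and the theorem. ∎

## 5. Application to nonsymmetric Lanczos

Let $\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. The randomized Lanczos algorithm of [5] builds sketch-biorthogonal bases of $\mathcal K_k(A,b)$ and $\mathcal K_k(A^T,c)$. Its basis vectors depend on $\Omega$, but the two nested families of subspaces do not. Theorem 3.2 therefore applies with no assumption on the eigenvalues or eigenvectors of $A$.

**Corollary 5.1.** *Assume the size conditions of Theorem 3.2, and suppose that $\mathcal K_m(A,b)$ and $\mathcal K_m(A^T,c)$ have dimension $m$. After enlarging $C$, each of the following holds with probability at least $1-s^{-\varepsilon/60}$.*

*(i) If $\zeta\ge s^{1/2+\varepsilon}$ and $\chi=\chi(b/\|b\|,c/\|c\|)>0$, the randomized Lanczos algorithm produces $m$ pairs of vectors without breakdown. With the normalization of Section 2.1, $\kappa(Q),\kappa(P)\le n^C/\chi$.*

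*(ii) If $A$ is invertible, then for every $k_0\le k\le m$ there is a unique $z_k\in\mathcal K_k(A,b)$ with $\Omega(b-Az_k)\perp\Omega\mathcal K_k(A^T,c)$, and*
$$\|b-Az_k\|\le n^C\min_{z\in\mathcal K_k(A,b)}\|b-Az\|.$$

*Proof.* The nested subspaces determine the normalized vectors up to sign, so (i) is Theorem 3.2(ii). For (ii), apply Theorem 3.2(i) to $A\mathcal K_k(A,b)$ and $\mathcal K_k(A^T,c)$. The projector $\Pi_k=U_kM_k^{-1}(\Omega V_k)^T\Omega$ has norm at most $n/\sigma_k$. The claim follows from $b-Az_k=(I-\Pi_k)(b-Az)$, which holds for all $z\in\mathcal K_k(A,b)$. ∎

Part (i) includes inputs on which the classical algorithm has an incurable breakdown. Part (ii) says that the sketched analogue of BiCG stays within a polynomial factor of the GM­RES residual.

## 6. Concluding remarks

We have shown that the protection against breakdown provided by a sparse sign sketch is governed by $k\zeta^2/s$. Logarithmically many nonzeros per column suffice for a subspace embedding [2], whereas biorthogonalization of arbitrary inputs needs about $\sqrt s$. With slightly more than that, only one exceptional configuration of starting vectors remains. With fewer, the failures are confined to about the first $s/\zeta^2$ steps.

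The exponent $C$ produced by the proof is large, so the bounds are qualitative at practical sizes. We leave open its optimal value, the behavior within the factor $s^\varepsilon$ around the threshold, and a characterization of the inputs for which a constant $\zeta$ is enough.

## Appendix A. Finite precision

Consider the implementation rCGS_O of [5], which at step $k+1$ applies the projector
$$Q_k\big((\Omega P_k)^T\Omega Q_k\big)^{-1}(\Omega P_k)^T\Omega\tag{A.1}$$
and its counterpart with $Q$ and $P$ exchanged. We assume the standard floating-point model with unit roundoff $\mathsf u$, that each stored vector is sketched explicitly, and that the small systems are solved backward stably.

**Proposition A.1.** *Let $\|X\|=\|Y\|=1$, and let $\Lambda$ bound $n$, $\kappa(X)$, $\kappa(Y)$ and all $1/\sigma_k$. There is an absolute constant $C$ such that, if $\mathsf u\le\Lambda^{-2C}$, every computed column is within $\Lambda^C\mathsf u$ of the exact one.*

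*Proof.* In this proof, $O(\cdot)$ hides a power of $\Lambda$ that is independent of $k$. We have $\|\tilde q_k\|,\|\tilde p_k\|\ge1/\Lambda$. Together with the proof of Proposition 2.1, this shows that the exact bases, their left inverses, the projectors, and the scaling factors and their reciprocals are all $O(1)$.

Assume inductively that the first $k-1$ pairs of computed columns and their scaling factors are within $\sqrt{\mathsf u}$ of the exact ones. The computed quantities then satisfy the same bounds up to a factor of two. Hence each step $j\le k$ applies (A.1), formed from the computed bases $\hat Q,\hat P$, with error $O(\mathsf u)$.

For $j<k$, the update formula shows that $x_j$ is within $O(\mathsf u)$ of the range of $\hat Q_j$. Thus $\hat Q_{k-1}$ has the same range as $X_{k-1}+\Delta$, with $\|\Delta\|=O(\mathsf u)$, and similarly for $\hat P_{k-1}$. The projector (A.1) depends only on the two ranges. Writing it in terms of these perturbed inputs shows that it differs from the exact projector by $O(\mathsf u)$. The $k$-th columns and scaling factors therefore have error at most $\Lambda^C\mathsf u\le\sqrt{\mathsf u}$, which closes the induction. ∎

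In the setting of Theorem 3.2(ii), it follows that $O(\log(n\,\kappa(X)\kappa(Y)/\chi))$ bits of precision suffice to compute polynomially conditioned bases.
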